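# Linear-Plus-Unit-Vector State Feedback Minimizes Periodic Inescapable Ellipsoids over All Controllers to Within a Factor of Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inescapable ellipsoids of periodic linear systems under norm-bounded disturbances have been minimized over linear controllers. This letter studies the minimum over all controllers, for centered ellipsoids and the standard normalization of the outputs. We prove that linear state feedback plus one unit-vector term comes within a factor of 8 of every controller in the trace of the output ellipsoid, whatever the dimensions, period and time scales. Linear feedback alone can lose an arbitrarily large factor. For stabilizable and observable plants, the gains and two-sided bounds on the nonlinear optimum follow from the Riccati equation of the linear design, up to a minimization over one scalar function. For the worst-phase size, the design reduces to convex problems indexed by two numbers. For output feedback with a nonvanishing process disturbance, a controller of the plant's order comes within a factor of 480 of every finite-order controller that has an attractive ellipsoid.

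**Index Terms.** Invariant ellipsoids, time-varying systems, nonlinear control, sliding modes, output feedback.

## I. Introduction

When only the magnitude of a disturbance is known, a controller can be judged by the smallest ellipsoid that the state cannot leave. This idea goes back to Schweppe [1] and became a design method in [2], [3].

For a fixed scalar parameter $\alpha$, the best linear controller is given by Riccati equations [4]. Dogadin and Peregudin [5] extended this solution to periodic systems, where $\alpha$ becomes a function of time. A certified global search over $\alpha$ is available for discrete time-invariant plants [6]. These results establish optimality among linear controllers. They leave open how small an ellipsoid can be made by any controller.

Nonlinear laws are common in this setting. Unit-vector control was developed in [7], [8]. Sufficient conditions for ellipsoidal invariance are known for sliding-mode [9], homogeneous [10] and saturated [11] feedback, and through ellipsoidal calculus [12]. An exact condition is known for a single saturated input without disturbances [13]. We know of no bound on the distance between these designs and the best ellipsoid when disturbances are present and the control effort is counted.

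The difficulty is that a nonlinear controller is not tied to one multiplier. The invariance condition contains a difference of two norms, so sharp quadratic majorants for sums, such as those of [14], do not apply. The S-lemma instead produces a continuum of multipliers at each instant. We show that one of them suffices, up to an absolute constant, and that it determines a controller of the classical unit-vector form.

**Contributions of this letter:**

- An exact description of the centered periodic ellipsoids that some controller can make inescapable.
- A proof that linear-plus-unit-vector state feedback is within a factor of 8 of every controller at almost every instant, while linear feedback has no such guarantee.
- For stabilizable and observable plants, a Riccati formula that brackets the optimum over all controllers and supplies the gains.
- A constant-factor output-feedback design, relative to controllers with attractive ellipsoids, when the process disturbance does not vanish.

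All factors refer to sums of squared semiaxes, so 8 corresponds to $2\sqrt2$ in length. As in [5], the criterion concerns ellipsoids, not exact reachable sets.

## II. Analysis: Ellipsoids Attainable by Any Controller

Consider the system

$$
\dot x=Ax+Bu+B_ww,\qquad z=Cx+Du,\qquad \|w(t)\|\le1, \tag{1}
$$

with piecewise-continuous $T$-periodic matrices and $D^\top[\,C\;\;D\,]=[\,0\;\;I\,]$. The norm is Euclidean. Time arguments are omitted, and pointwise relations hold for almost every $t$.

For $P\succeq0$, put $\mathcal E_P=\{x: xx^\top\preceq P\}$ and $\|\lambda\|_P=(\lambda^\top P\lambda)^{1/2}$. A *tube* is a Lipschitz, $T$-periodic function $P(t)\succ0$. All other design functions are bounded, measurable and $T$-periodic. We write

$$
\mathcal LP=\dot P-AP-PA^\top,\quad C_K=C+DK,\quad B_F=B_w+BF,\quad \langle f\rangle=\frac1T\int_0^Tf\,dt .
$$

Finally, $\operatorname{sgn}g=g/\|g\|$ for $g\ne0$, and $\operatorname{sgn}0$ is the closed unit ball. Closed loops containing $\operatorname{sgn}$ are differential inclusions in the sense of [15].

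**Definition 1.** For a tube $P$, the ellipsoid $\mathcal E_P$ is *attainable with input bound* $U(t)\succeq0$ if, for every $t_0$, every $x(t_0)\in\mathcal E_{P(t_0)}$ and every admissible $w(\cdot)$, some control $u(t)\in\mathcal E_{U(t)}$ keeps $x(t)\in\mathcal E_{P(t)}$ for $t\ge t_0$. It is *attainable with output bound* $Z(t)\succeq0$ if the same holds with the constraint $z(t)\in\mathcal E_{Z(t)}$ in place of the input constraint.

The control may be nonlinear, have memory, or anticipate the disturbance. If a dynamic controller has an inescapable ellipsoid in the joint state space, the projection of that ellipsoid onto $x$ is attainable. The optimum over all controllers is

$$
\operatorname{size}^*=\inf\{\langle\operatorname{tr}Z\rangle:\ \text{some }\mathcal E_P\text{ is attainable with output bound }Z\}. \tag{2}
$$

For $u=Kx$, the smallest output bound is $C_KPC_K^\top$, and $\langle\operatorname{tr}Z\rangle$ is the size used in [5].

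**Theorem 1.** *The following statements are equivalent.*

*(a) $\mathcal E_P$ is attainable with input bound $U$.*

*(b) For all $\lambda$,*

$$
\lambda^\top(\mathcal LP)\lambda\ \ge\ 2\|\lambda\|_P\left(\|B_w^\top\lambda\|-\|B^\top\lambda\|_U\right). \tag{3}
$$

*(c) At almost every $t$, for each $\beta>0$ there is $\mu\ge0$ such that*

$$
\begin{bmatrix}\mathcal LP+(\beta-\mu)P+\beta^{-1}BUB^\top&B_w\\ B_w^\top&\mu I\end{bmatrix}\succeq0 .
$$

Condition (b) is the usual tangency condition. All proofs are in the Appendix.

Condition (c) is exact but hard to use for design, since it involves an unknown function $\mu(t,\beta)$. Consider instead the law

$$
u=Kx-F\operatorname{sgn}\!\left(F^\top B^\top P^{-1}x\right) \tag{4}
$$

and the single inequality

$$
\begin{bmatrix}\mathcal LP-BKP-PK^\top B^\top-\alpha P&B_F\\ B_F^\top&\alpha I\end{bmatrix}\succeq0 . \tag{5}
$$

The unit-vector term dominates the part $-BFw$ of the disturbance, and the linear term handles the remainder $B_Fw$. Part (I) below is the classical argument of [7], [8]. Part (II) is the main result.

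**Theorem 2.** *(I) Suppose a tube $P$ and functions $\alpha,K,F$ satisfy (5). Under (4), $V=x^\top P^{-1}x$ obeys $\dot V\le\alpha(1-V)$. Thus $\mathcal E_P$ is inescapable, with output bound*

$$
Z=2\left(C_KPC_K^\top+DFF^\top D^\top\right). \tag{6}
$$

*(II) Let $\mathcal E_{P_0}$ be attainable with output bound $Z_0$. Then $P=2P_0$ satisfies (5) for some $\alpha\ge0$, $K$ and $F$ with*

$$
\operatorname{tr}(C_KPC_K^\top)+\operatorname{tr}(FF^\top)\le4\operatorname{tr}Z_0 . \tag{7}
$$

*In particular, (4) achieves $\operatorname{tr}Z(t)\le8\operatorname{tr}Z_0(t)$. If the plant, $P_0$ and $Z_0$ are constant, then $\alpha,K,F$ can be taken constant.*

## III. Design: Approaching the Nonlinear Optimum

### A. State-Feedback Controller

In this subsection, $(A,B)$ is stabilizable and $(C,A)$ is observable. Call $\alpha(\cdot)$ *admissible* if it is positive and bounded away from zero, and $(A+\frac\alpha2I,B)$ is stabilizable. For such $\alpha$, the equation

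$$
-\dot Q=QA+A^\top Q+\alpha Q+C^\top C-QBB^\top Q \tag{8}
$$

has a unique periodic solution $Q\succ0$, and $A+\frac\alpha2I-BB^\top Q$ is exponentially stable [16]. This is the Riccati equation of [5], where the linear design has size $\langle\operatorname{tr}(B_w^\top QB_w)/\alpha\rangle$. Define

$$
J(\alpha)=\Big\langle\operatorname{tr}\Big(B_w^\top\big(\alpha Q^{-1}+BB^\top\big)^{-1}B_w\Big)\Big\rangle, \tag{9}
$$

and let $J^*$ be its infimum over admissible $\alpha$.

**Theorem 3.** *(I) For admissible $\alpha$ and $\delta>0$, put*

$$
K=-B^\top Q,\qquad F=-(\alpha I+B^\top QB)^{-1}B^\top QB_w, \tag{10}
$$

*and let $P$ be the periodic solution of*

$$
\mathcal LP=BKP+PK^\top B^\top+\alpha P+\alpha^{-1}B_FB_F^\top+\delta I .
$$

*Then (4) achieves $\langle\operatorname{tr}Z\rangle=2J(\alpha)+2\delta\langle\operatorname{tr}Q\rangle$. One may take $\delta=0$ whenever this leaves $P\succ0$.*

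*(II) The optimum over all controllers satisfies*

$$
\tfrac14J^*\ \le\ \operatorname{size}^*\ \le\ 2J^* . \tag{11}
$$

*The constant 2 cannot be reduced. For a time-invariant plant, (11) also holds when $P$, $Z$ and $\alpha$ are all restricted to be constant.*

Formula (9) differs from the linear size only by the term $BB^\top$. The ratio of the two integrands is at most $1+\|B^\top QB\|/\alpha$. Nonlinear feedback can therefore give a large improvement only when the control loop is much faster than $\alpha$.

The discontinuity in (4) is not essential. Replacing $\operatorname{sgn}g$ by $g/\max\{\|g\|,\epsilon\alpha\}$ gives $\dot V\le\alpha(1+\epsilon/2-V)$.

### B. Output-Feedback Controller

Suppose that the measured output is

$$
y=C_yx+D_yw,\qquad D_y[\,B_w^\top\;\;D_y^\top\,]=[\,0\;\;I\,],
$$

with piecewise-continuous $T$-periodic matrices. Let $S$ and $N$ be tubes, put $R=S+N$, and let $\alpha>0$ be bounded away from zero. Consider the conditions

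$$
\mathcal LS\succeq\alpha S+\alpha^{-1}B_wB_w^\top-\alpha SC_y^\top C_yS, \tag{12}
$$

$$
\mathcal LR\succeq BKN+NK^\top B^\top+\alpha R+\alpha^{-1}B_FB_F^\top . \tag{13}
$$

With $g=F^\top B^\top N^{-1}\hat x$ and $\mu=\alpha+\|g\|$, the controller is

$$
\begin{aligned}
u&=K\hat x-F\operatorname{sgn}g,\\
\dot{\hat x}&=A\hat x+Bu+\mu SC_y^\top(y-C_y\hat x)-WN^{-1}\hat x,\\
W&=\mathcal LS-\alpha S-\mu^{-1}B_wB_w^\top+\mu SC_y^\top C_yS .
\end{aligned} \tag{14}
$$

The observer gain grows with the switching variable $g$. If $F=0$ and (12) is an equality, then $W=0$ and the observer is that of [5].

We compare (14) with controllers $\dot\xi=f(t,\xi,y)$, $u=h(t,\xi,y)$ of any finite order. Let $\mathcal P$ be a tube for $\chi=(x,\xi)$, and put $V=\chi^\top\mathcal P^{-1}\chi$. We call $\mathcal E_{\mathcal P}$ *attractive with output bound* $Z$ if, at almost every $t$,

$$
V\ge1,\ \ \|w\|\le1\quad\Longrightarrow\quad\dot V\le0,\ \ zz^\top\preceq VZ . \tag{15}
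$$

For linear controllers, (15) follows from inescapability by scaling. For nonlinear controllers it is an additional requirement.

**Theorem 4.** *(I) Under (12)–(14), the function*

$$
V=\hat x^\top N^{-1}\hat x+(x-\hat x)^\top S^{-1}(x-\hat x)
$$

*satisfies $\dot V\le\alpha(1-V)$ and $zz^\top\preceq\max\{V,1\}Z$, where*

$$
Z=2\left(CSC^\top+C_KNC_K^\top+DFF^\top D^\top\right).
$$

*(II) Assume $\inf_t\|B_w(t)\|>0$. If some finite-order controller has an attractive ellipsoid with output bound $Z_0$, then (12)–(13) have a solution with $\operatorname{tr}Z(t)\le480\operatorname{tr}Z_0(t)$.*

For fixed $\alpha$, minimizing $\langle\operatorname{tr}Z\rangle$ under (12)–(13) is convex in $(S^{-1},R,KN,F)$.

### C. Choice of the Parameter

For a time-invariant plant and constant ellipsoids, minimizing (9) is a scalar search. Since $Q$ is nondecreasing in $\alpha$, so is $\alpha J(\alpha)$. A geometric grid of ratio $1+\epsilon$ therefore loses at most that factor on the range it covers. The same kind of monotonicity is used in [6].

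For periodic plants, we do not give a global method for minimizing (9) over $\alpha(\cdot)$. The search over functions can, however, be made convex for the worst-phase size. Define $\operatorname{peak}^*$ by (2), with $\operatorname{ess\,sup}_t\operatorname{tr}Z$ in place of the average. For numbers $a\ge0$ and $\gamma$, consider

$$
\begin{gathered}
\begin{bmatrix}\mathcal LX-BY-Y^\top B^\top-aX&\sigma B_w+BH\\ (\sigma B_w+BH)^\top&(a\sigma-\dot\sigma)I\end{bmatrix}\succeq0,\\
\operatorname{tr}(CXC^\top)+\operatorname{tr}(YX^{-1}Y^\top)+\sigma^{-1}\operatorname{tr}(HH^\top)\le\gamma\sigma .
\end{gathered} \tag{16}
$$

These conditions are jointly convex in the tube $X$, the scalar tube $\sigma$, and the functions $Y,H$. Related joint convexifications of multipliers and linear policies appear in [17].

**Theorem 5.** *Let $\gamma^*$ be the infimum of all $\gamma$ for which (16) is feasible with some $a\ge0$. Then $\frac14\gamma^*\le\operatorname{peak}^*\le2\gamma^*$. Any solution of (16) yields a law (4) with $\operatorname{tr}Z\le2\gamma$, through $P=X/\sigma$, $K=YX^{-1}$ and $F=H/\sigma$.*

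## IV. Example

For $0<\varepsilon\le1$, consider an actuated integrator next to a slow stable mode:

$$
\dot x_1=u+w_1,\qquad \dot x_2=\varepsilon(w_2-x_2),\qquad y=x_1/\varepsilon+w_3,\qquad z=(x_1,x_2,u).
$$

*Linear feedback.* Take any periodic linear controller of finite order, fed by $x$ or by $y$. An inescapable ellipsoid of the closed loop satisfies the Lyapunov inequality of [5, Theorem 1] with some $\alpha(t)>0$. Its first two diagonal entries give

$$
\dot P_{11}\ge\alpha^{-1}-\operatorname{tr}Z,\qquad \dot P_{22}\ge(\alpha-2\varepsilon)P_{22}.
$$

The first uses $2|(KP)_1|\le P_{11}+KPK^\top\le\operatorname{tr}Z$, where $K$ maps the closed-loop state to $u$. The second gives $\langle\alpha\rangle\le2\varepsilon$. By Jensen's inequality,

$$
\langle\operatorname{tr}Z\rangle\ge\langle\alpha^{-1}\rangle\ge\frac1{2\varepsilon}.
$$

*Nonlinear state feedback.* For $\alpha=\varepsilon$, equation (8) gives $Q=\operatorname{diag}(q,1/\varepsilon)$ with $q=\varepsilon/2+\sqrt{1+\varepsilon^2/4}$. Theorem 3 with $\delta=0$ yields

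$$
u=-qx_1-\frac q{q+\varepsilon}\operatorname{sgn}x_1,\qquad \operatorname{tr}Z=2\Big(1+\frac q{q+\varepsilon}\Big)<4 .
$$

*Nonlinear output feedback.* Conditions (12)–(13) hold with $\alpha=\varepsilon$, $S=\operatorname{diag}(2,1)$, $N=I$, $K=[-\tfrac32\varepsilon\;\;0]$ and $F=[-1\;\;0\;\;0]$. This gives $\operatorname{tr}Z=12+\tfrac92\varepsilon^2$.

In both settings, the advantage over linear controllers is unbounded as $\varepsilon\to0$.

## V. Conclusion

The Riccati equation of the linear design determines the smallest inescapable ellipsoid over all controllers, up to an absolute factor in size. One unit-vector term suffices to come within that factor. It remains open to find the best constants in place of 8 and 480, to remove the attractivity assumption for output feedback, and to minimize (9) globally for periodic plants.

## Appendix

We use the S-lemma in the following form [18]. Let $q_0,q_1$ be quadratic forms, with $q_1$ positive somewhere. If $q_1\ge0$ implies $q_0\ge0$, then $q_0-\mu q_1\ge0$ everywhere for some $\mu\ge0$.

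For $V=x^\top P^{-1}x$ and $\lambda=P^{-1}x$, differentiation gives

$$
\dot V=-\lambda^\top(\mathcal LP)\lambda+2\lambda^\top(Bu+B_ww). \tag{17}
$$

**Proof of Theorem 1.** *(a)⇒(b).* Let $t_0$ be a point of differentiability of $P$, a point of continuity of the coefficients, and a Lebesgue point of $U$. Fix $\lambda$ with $\|\lambda\|_{P(t_0)}=1$. Start from $x(t_0)=P(t_0)\lambda$, and apply a constant $w$ with $\lambda^\top B_w(t_0)w=\|B_w(t_0)^\top\lambda\|$.

Along the trajectory provided by Definition 1, $\lambda^\top x(t)\le\|\lambda\|_{P(t)}$, with equality at $t_0$. Also $\lambda^\top Bu\ge-\|B^\top\lambda\|_U$. Right difference quotients at $t_0$ give

$$
\lambda^\top AP\lambda+\|B_w^\top\lambda\|-\|B^\top\lambda\|_U\le\tfrac12\lambda^\top\dot P\lambda .
$$

This is (3), by homogeneity.

*(b)⇒(a).* Apply $u=-U^{1/2}\operatorname{sgn}(U^{1/2}B^\top\lambda)$ with $\lambda=P^{-1}x$. The right-hand side of the closed loop is measurable in $t$, upper semicontinuous in $x$, and has compact convex values and linear growth. Hence solutions exist for all future times.

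Put $d=\|B_w^\top\lambda\|-\|B^\top\lambda\|_U$. Then $|d|\le c\sqrt V$ for a constant $c$. By (3) and (17), $\dot V\le2(1-\sqrt V)d$, which is at most $2c(V-1)$ when $V\ge1$. Gronwall's inequality shows that $V\le1$ is preserved.

*(b)⇔(c).* We have

$$
2\|\lambda\|_P\|B^\top\lambda\|_U=\inf_{\beta>0}\lambda^\top(\beta P+\beta^{-1}BUB^\top)\lambda .
$$

Thus (3) says that, for each $\beta>0$,

$$
\|w\|^2\le\lambda^\top P\lambda\ \Longrightarrow\ \lambda^\top(\mathcal LP+\beta P+\beta^{-1}BUB^\top)\lambda+2\lambda^\top B_ww\ge0 .
$$

By the S-lemma, this is equivalent to (c). ∎

The first lemma selects one multiplier from the continuum.

**Auxiliary Lemma 1.** *Let $q,p,r,b$ be quadratic forms on a finite-dimensional space, with $p,r,b\ge0$. Suppose $r(v_0)=0$ and $p(v_0)=1$ for some $v_0$, and*

$$
r\le p\ \Longrightarrow\ q+2\sqrt{pb}\ge0 . \tag{18}
$$

*Then at least one of the following holds:*

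*(A) $q-\alpha p+2\alpha r+b/\alpha\ge0$ everywhere, for some $\alpha>0$;*

*(B) $q+\epsilon p+2\epsilon r+b/\epsilon\ge0$ everywhere, for every $\epsilon>0$.*

**Proof.** For $\beta>0$, let $M(\beta)$ be the set of $\mu\ge0$ such that

$$
q+\beta p+b/\beta-\mu(p-r)\ge0\quad\text{everywhere}.
$$

By (18) and the S-lemma, $M(\beta)$ is a nonempty interval. Evaluation at $v_0$ gives $\mu\le\beta+q(v_0)+b(v_0)/\beta$. Hence $M$ is locally bounded, and its graph is closed.

Let $I_-$ consist of those $\beta$ for which $M(\beta)$ contains some $\mu\le2\beta$. Define $I_+$ in the same way with $\mu\ge2\beta$. Both sets are closed in $(0,\infty)$, together they cover it, and $I_-$ contains all large $\beta$.

If $I_+$ is nonempty, connectedness gives $\alpha\in I_-\cap I_+$. The interval $M(\alpha)$ then contains $2\alpha$, which is (A). Otherwise every $\epsilon>0$ admits $\mu\in M(\epsilon)$ with $\mu\le2\epsilon$, and (B) follows from $p,r\ge0$. ∎

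The second lemma turns that multiplier into gains.

**Auxiliary Lemma 2.** *Let $P\succ0$, $U\succeq0$, $G=G^\top$ and $\alpha>0$ satisfy*

$$
\lambda^\top G\lambda\ge-2\|\lambda\|_P\|B^\top\lambda\|_U\quad\text{for all }\lambda, \tag{19}
$$

$$
G\succeq\alpha P+\alpha^{-1}(B_wB_w^\top-BUB^\top). \tag{20}
$$

*Then there are $K,F$ such that*

$$
\begin{aligned}
\mathcal M(K,F)&:=BKP+PK^\top B^\top+\alpha P+\alpha^{-1}B_FB_F^\top-G\preceq0,\\
\varphi(K,F)&:=\operatorname{tr}(KPK^\top)+\operatorname{tr}(FF^\top)\le2\operatorname{tr}U .
\end{aligned}
$$

**Proof.** We first show that for every $Q\succeq0$ the gains (10) satisfy

$$
\varphi+\operatorname{tr}(Q\mathcal M)\le2\operatorname{tr}U . \tag{21}
$$

Split $Q=Q_1+Q_2$, where $Q_2=QB(\alpha I+B^\top QB)^{-1}B^\top Q$. Both parts are positive semidefinite. Completing the square gives

$$
\min_F\left\{\operatorname{tr}(FF^\top)+\alpha^{-1}\operatorname{tr}(B_F^\top QB_F)\right\}=\alpha^{-1}\operatorname{tr}(B_w^\top Q_1B_w), \tag{22}
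$$

and the minimum is attained at (10).

Let $v_j$ be an orthonormal eigenbasis of $B^\top QB$, with eigenvalues $m_j$. Put

$$
s_j=\frac{m_j}{\alpha+m_j},\qquad\lambda_j=QBv_j,\qquad k_j=\|\lambda_j\|_P,\qquad u_j=\|v_j\|_U .
$$

The left side of (21) equals

$$
-\sum_jk_j^2+\operatorname{tr}\!\big(Q_1(\alpha P+\alpha^{-1}B_wB_w^\top-G)\big)+\operatorname{tr}\!\big(Q_2(\alpha P-G)\big).
$$

Since $B^\top Q_1B=\alpha\sum_js_jv_jv_j^\top$, inequality (20) bounds the second term by $\sum_js_ju_j^2$.

For the third term, use $Q_2=\sum_j\lambda_j\lambda_j^\top/(\alpha+m_j)$ and $B^\top\lambda_j=m_jv_j$. Applying (19) to each $\lambda_j$ bounds this term by $\sum_j\big((1-s_j)k_j^2+2s_jk_ju_j\big)$.

The total is at most

$$
\sum_js_j\left(2u_j^2-(k_j-u_j)^2\right)\le2\operatorname{tr}U,
$$

which proves (21).

Now consider the set of pairs $(c,M)$ with $c\ge\varphi(K,F)$ and $M\succeq\mathcal M(K,F)$ for some $K,F$. It is convex, and it is closed because $\varphi$ is coercive. Suppose it does not contain $(2\operatorname{tr}U,0)$. Strict separation gives $\tau\ge0$ and $Q\succeq0$ with

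$$
\inf_{K,F}\left\{\tau(\varphi-2\operatorname{tr}U)+\operatorname{tr}(Q\mathcal M)\right\}>0 .
$$

Since $\varphi\ge0$, this remains true after a small increase of $\tau$, so we may assume $\tau>0$. That contradicts (21) for $Q/\tau$. ∎

**Proof of Theorem 2.** (I) Put $g=F^\top B^\top\lambda$. Evaluate (5) at $(\lambda,-w)$ and use (17):

$$
\dot V\le\alpha(\|w\|^2-V)-2g^\top w-2\|g\|\le\alpha(1-V).
$$

On $\mathcal E_P$, the output $z=C_Kx-DF\operatorname{sgn}g$ satisfies $zz^\top\preceq Z$. This follows from $(z_1+z_2)(z_1+z_2)^\top\preceq2z_1z_1^\top+2z_2z_2^\top$.

(II) Put $U_0=D^\top Z_0D$ and $\Pi=I-DD^\top$. Since $u=D^\top z$, the pair $(P_0,U_0)$ satisfies (3). Since $Cx=\Pi z$, starting at any point of $\mathcal E_{P_0}$ at a Lebesgue point of the data gives $CP_0C^\top\preceq\Pi Z_0\Pi$. Hence

$$
\operatorname{tr}(CP_0C^\top)+\operatorname{tr}U_0\le\operatorname{tr}Z_0 . \tag{23}
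$$

Fix $t$, and apply Auxiliary Lemma 1 in the variables $(\lambda,w)$ with

$$
q=\lambda^\top(\mathcal LP_0)\lambda-2\lambda^\top B_ww,\quad p=\|\lambda\|_{P_0}^2,\quad r=\|w\|^2,\quad b=\|B^\top\lambda\|_{U_0}^2 .
$$

Hypothesis (18) follows from (3). Set $P=2P_0$ and $U=2U_0$. By (3), inequality (19) holds for every $G\succeq\mathcal LP$.

In case (A), minimizing over $w$ and multiplying by 2 gives (20) with $G=\mathcal LP$. Auxiliary Lemma 2 and a Schur complement give (5), with $\varphi\le4\operatorname{tr}U_0$.

In case (B), the same steps apply with $\alpha=\epsilon$ and $G=\mathcal LP+2\epsilon P$. The resulting gains are bounded uniformly in $\epsilon$. A subsequential limit as $\epsilon\to0$ satisfies (5) with $\alpha=0$ and the same bound on $\varphi$.

In both cases the left side of (7) is $2\operatorname{tr}(CP_0C^\top)+\varphi$, so (23) proves (7).

At each $t$, the triples $(\alpha,K,F)$ satisfying (5) and (7) form a closed set defined by measurable data. These sets are uniformly bounded: (7) bounds $K$ and $F$, and the first block of (5) then bounds $\alpha$. A measurable selection [19, Ch. 14] on $[0,T)$, extended periodically, completes the proof. For constant data, take a constant selection. ∎

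**Proof of Theorem 3.** Let $\alpha$ be admissible and let $(P,K,F)$ satisfy (5). Then

$$
\Delta=\mathcal LP-BKP-PK^\top B^\top-\alpha P-\alpha^{-1}B_FB_F^\top\succeq0 .
$$

Integrating $\frac d{dt}\operatorname{tr}(QP)$ over a period and using (8) gives

$$
\langle\operatorname{tr}(C_KPC_K^\top)\rangle=\Big\langle\alpha^{-1}\operatorname{tr}(B_F^\top QB_F)+\operatorname{tr}(Q\Delta)+\operatorname{tr}\big((K+B^\top Q)P(K+B^\top Q)^\top\big)\Big\rangle .
$$

In (22), $Q_1/\alpha=(\alpha Q^{-1}+BB^\top)^{-1}$. Therefore

$$
\big\langle\operatorname{tr}(C_KPC_K^\top)+\operatorname{tr}(FF^\top)\big\rangle\ge J(\alpha)+\langle\operatorname{tr}(Q\Delta)\rangle, \tag{24}
$$

with equality for the gains (10).

In part (I), $P$ is a tube because $A+BK+\frac\alpha2I$ is exponentially stable and $\delta>0$. Here $\Delta=\delta I$, so (24) and Theorem 2(I) prove (I). Letting $\delta\to0$ gives the upper bound in (11).

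For the lower bound, take any attainable output bound $Z_0$, and let $(P,\alpha,K,F)$ be given by Theorem 2(II). This $\alpha$ need not be admissible. Put $a=\langle\alpha\rangle$.

If $a=0$, then $\alpha=0$ and (5) forces $B_F=0$. A small constant $\alpha'>0$ is admissible. By (22) and (7), $J(\alpha')\le\langle\operatorname{tr}(FF^\top)\rangle\le4\langle\operatorname{tr}Z_0\rangle$.

If $a>0$, choose a periodic $\psi\ge0$ with $\dot\psi=a-\alpha$. For $0<\epsilon<1$, set

$$
\kappa=\frac{e^{\epsilon\psi}}{1-\epsilon},\qquad P'=\kappa P,\qquad\alpha'=(1-\epsilon)\alpha+\frac{\epsilon a}2 .
$$

Then $\alpha'\ge\alpha/\kappa$ and

$$
\mathcal LP'-\alpha'P'=\kappa(\mathcal LP-\alpha P)+\tfrac{\epsilon a}2P' .
$$

Congruence with $\operatorname{diag}(\kappa^{1/2}I,\kappa^{-1/2}I)$ shows that $(P',\alpha',K,F)$ satisfies (5), with first block at least $\frac{\epsilon a}2P'$. Thus $A+BK+\frac{\alpha'}2I$ is exponentially stable, and $\alpha'$ is admissible. Apply (24) and (7), and let $\epsilon\to0$. Since $\kappa\to1$ uniformly, $J^*\le4\langle\operatorname{tr}Z_0\rangle$.

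Every step preserves constancy of the data, which proves the time-invariant statement.

For sharpness, take $\dot x=u+w$ and $z=(x,u)$. Condition (3) reads $\frac d{dt}\sqrt P\ge1-\sqrt U$, so $\operatorname{size}^*\ge1$. For constant $\alpha$, we have $Q=\alpha/2+\sqrt{1+\alpha^2/4}$, and $J(\alpha)=Q/(\alpha+Q)\to1/2$ as $\alpha\to\infty$. Hence $\operatorname{size}^*=2J^*=1$. ∎

**Proof of Theorem 4.** (I) Since $\mu\ge\alpha$, condition (12) gives $W\succeq0$. Put

$$
e=x-\hat x,\quad\lambda=N^{-1}\hat x,\quad\eta=S^{-1}e,\quad\nu=C_ye+D_yw,\quad v=\mu SC_y^\top\nu-W\lambda .
$$

Then $\dot{\hat x}=A\hat x+Bu+v$ and $\dot e=Ae+B_ww-v$. Consequently,

$$
\dot V+\alpha V=-\lambda^\top(\mathcal LN-\alpha N)\lambda+2\lambda^\top Bu+\Theta,
$$

where

$$
\Theta=-\eta^\top(\mathcal LS-\alpha S)\eta+2\eta^\top B_ww+2(\lambda-\eta)^\top v .
$$

The normalization of $D_y$ gives $2\eta^\top B_ww\le\mu^{-1}\|B_w^\top\eta\|^2+\mu(1-\|D_yw\|^2)$. Substituting $D_yw=\nu-C_ye$ and the definition of $W$, we obtain

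$$
\Theta\le\mu-\lambda^\top(\mathcal LS-\alpha S)\lambda+\mu^{-1}\|B_w^\top\lambda\|^2-\|\eta-\lambda\|_W^2-\mu\|\nu-C_yS\lambda\|^2 .
$$

Drop the last two terms and use (13):

$$
\dot V+\alpha V\le\mu-2\|g\|+\mu^{-1}\|B_w^\top\lambda\|^2-\alpha^{-1}\|B_F^\top\lambda\|^2 .
$$

Since $B_w^\top\lambda=B_F^\top\lambda-g$, the Cauchy–Schwarz inequality gives

$$
\mu^{-1}\|B_w^\top\lambda\|^2\le\alpha^{-1}\|B_F^\top\lambda\|^2+\|g\| .
$$

Thus $\dot V+\alpha V\le\alpha$, which also excludes finite escape. The output bound follows from $z=(Ce+C_K\hat x)-DF\operatorname{sgn}g$, as in Theorem 2.

(II) As in linear synthesis [20], we use the projection and the section of the closed-loop ellipsoid. With $E=[\,I\;\;0\,]^\top$, define

$$
R_0=E^\top\mathcal PE,\qquad S_0=(E^\top\mathcal P^{-1}E)^{-1}\preceq R_0,\qquad U_0=D^\top Z_0D .
$$

Applying (15) on $V=1$ gives (23) with $R_0$ in place of $P_0$.

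*Step 1: states that the controller cannot distinguish.* Fix $t$. On the space of $(\lambda,\eta,w_1,w_2)$ with $C_yS_0\eta+D_yw_2=0$, define

$$
\begin{gathered}
q=\lambda^\top(\mathcal LR_0)\lambda+\eta^\top(\mathcal LS_0)\eta-2\lambda^\top B_ww_1-2\eta^\top B_ww_2,\\
p=\|\lambda\|_{R_0}^2+\|\eta\|_{S_0}^2,\qquad r=15(\|w_1\|^2+\|w_2\|^2),\qquad b=\|B^\top\lambda\|_{U_0}^2 .
\end{gathered}
$$

Along the line $\chi(s)=\mathcal PE\lambda+sES_0\eta$, $w(s)=w_1+sw_2$, both $\xi$ and $y$ are constant. So are $u$ and $\dot\xi$. Moreover,

$$
V(s)=\|\lambda\|_{R_0}^2+2s\lambda^\top S_0\eta+s^2\|\eta\|_{S_0}^2 .
$$

The time derivative $\dot V$ is also a quadratic polynomial in $s$. The sum of its constant and quadratic coefficients is $-q+2\lambda^\top Bu$.

*Step 2: verification of (18).* Suppose $r\le p$. The case $p=0$ is trivial, so normalize $p=1$. Put $l=\|\lambda\|_{R_0}$ and $m=\|\eta\|_{S_0}$, so that $|\lambda^\top S_0\eta|\le lm$. We choose $s_\pm$ with $s_+s_-=-1$ and

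$$
1+\max s_\pm^2\le15\min V(s_\pm).
$$

- If $m\le1/2$, take $s_\pm=\pm1$. Then $V(s_\pm)\ge1-2lm\ge1-\sqrt3/2>2/15$.
- If $m>1/2$, take the roots of $V(s)=1$. Their product is $-1$, and $|s_\pm|\le(1+l)/m$. Hence $1+s_\pm^2\le2/(1-l)<15$.

Since $\|w(s)\|^2\le(1+s^2)r/15$, both values $\|w(s_\pm)\|^2$ are at most $\min V(s_\pm)$. Rescale all four vectors so that this minimum is 1. Then (15) applies at both points, and $uu^\top\preceq U_0$.

The mean-zero distribution on $\{s_-,s_+\}$ has second moment 1. Averaging $V$ and $\dot V$ over it gives $p\ge1$ and $q\ge2\lambda^\top Bu\ge-2\sqrt{pb}$. By homogeneity, (18) holds.

*Step 3: construction.* Apply Auxiliary Lemma 1, with $v_0$ having only a $\lambda$-component. In case (B), taking $\lambda=0$ and $\epsilon\to0$ would give

$$
\eta^\top(\mathcal LS_0)\eta\ge2\eta^\top B_ww_2\quad\text{whenever }D_yw_2=-C_yS_0\eta .
$$

This is impossible, because $B_w\ne0$ and any multiple of $B_w^\top\eta$ may be added to $w_2$. Hence (A) holds.

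Put $S=30S_0$, $P=30R_0$ and $U=30U_0$. In (A), set $\lambda=0$, $w_1=0$ and

$$
w_2=-D_y^\top C_yS_0\eta+\frac{B_w^\top\eta}{30\alpha}
$$

to obtain (12). Setting instead $\eta=0$, $w_2=0$ and $w_1=B_w^\top\lambda/(30\alpha)$ gives (20) with $G=\mathcal LP$. Inequality (19) follows from (18) with only $\lambda$ nonzero.

Auxiliary Lemma 2 now provides $K_1,F$ with $\varphi(K_1,F)\le60\operatorname{tr}U_0$. Set

$$
R=2P,\qquad N=R-S\succeq P,\qquad K=2K_1PN^{-1}.
$$

Doubling $\mathcal M(K_1,F)\preceq0$ gives (13). Also $KNK^\top\preceq4K_1PK_1^\top$. Therefore

$$
\operatorname{tr}Z\le2\left(60\operatorname{tr}(CR_0C^\top)+240\operatorname{tr}U_0\right)\le480\operatorname{tr}Z_0 .
$$

Finally, (20) bounds $\alpha$ above, and (12) together with $\inf_t\|B_w\|>0$ bounds it away from zero. Both bounds are uniform in $t$. A measurable selection completes the proof. ∎

**Proof of Theorem 5.** Given $(P,\alpha,K,F)$, put

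$$
a=\langle\alpha\rangle,\qquad\sigma(t)=\exp\int_0^t(a-\alpha)\,ds,\qquad X=\sigma P,\qquad Y=KX,\qquad H=\sigma F .
$$

Then $\sigma$ is periodic, $a\sigma-\dot\sigma=\alpha\sigma$, and $\mathcal LX-aX=\sigma(\mathcal LP-\alpha P)$. The matrix in (16) is thus $\sigma$ times the matrix in (5). The second line of (16) says that the left side of (7) is at most $\gamma$.

The substitution is reversed by $\alpha=a-\dot\sigma/\sigma$ and the formulas in the statement. Both bounds now follow from Theorem 2. ∎
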